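# How Far Subset Conditions Go: Sharp Limits on Rationalizing Several Coverage Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Erol and Vohra (2026) show that one family of confidence or conformal sets is consistent with observed marginals exactly when it satisfies a list of subset inequalities. We determine how much such tests establish when several analysts, who see the same features, each claim coverage $1-\alpha$. States and features are finite, and worst cases are suprema over any number of analysts. Suppose the reports are jointly consistent with the frequency of each event, taken one at a time. For confidence sets, the worst-case miscoverage needed to rationalize them is exactly $\alpha\ln(e/\alpha)$. For conformal sets we give an exact formula, asymptotic to $\sqrt{2\alpha}$ as $\alpha\to0$. Testing every partition of the states into $r+1$ cells does not close the gap. For confidence sets, the worst-case overstatement of credibility is then asymptotic to $1/\sqrt{er}$ as $r\to\infty$. For conformal sets it is exactly the reciprocal of the expected number of uniform draws from $[0,1]$ needed for their sum to exceed $r$.

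**Keywords:** confidence sets, conformal prediction, rationalizability, multiple experts, optimal transport

**JEL Codes:** D81; C44; C61.

## 1 Introduction

A coverage guarantee is rarely the only one a decision maker holds. Suppose several analysts observe a feature $f$, and each reports a set said to contain the unknown state with probability $1-\alpha$. The decision maker knows the frequencies of states and of features. Before relying on all the reports, she must ask whether one joint distribution makes all of them true.

For one analyst, Erol and Vohra [2026] give a complete answer. The report is *rationalizable* if and only if it satisfies certain subset inequalities, each involving the frequency of a single event. These inequalities determine the *credibility ceiling*, the highest level the marginals support. This holds both for confidence sets, by which they mean coverage conditional on each feature, and for conformal sets, which cover on average.

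Our first question is how much of this survives with several analysts. Give the decision maker the strongest necessary condition that uses one event at a time. For each event, she checks whether some distribution honors all the guarantees, has the observed feature marginal, and gives that event its observed frequency. Call this the *subset test*. It is at least as demanding as validly merging the reports into one family and applying the conditions of Erol and Vohra (Proposition 3.1). Yet with two analysts it already accepts incoherent reports. We find exactly how large its error can be as the number of analysts grows. For either kind of guarantee, the worst-case overstatement of the ceiling is $1/e$.

Our second question is whether a richer test repairs the problem. Let her check every partition of the states into $r+1$ cells, so that $r=1$ is the subset test. No fixed $r$ suffices. Theorems 4.1 and 5.1 give the following worst cases, where $M(r)$ is the expected number of uniform draws needed for their sum to exceed $r$.

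| | Confidence sets | Conformal sets |
|---|---|---|
| Ceiling assured by passing the subset test at 95% | about 80% | about 70% |
| Miscoverage needed after passing at $1-\alpha$ ($r$ fixed, $\alpha\to0$) | $\sim\alpha\ln(1/\alpha)$ | $\sim\sqrt{2\alpha/r}$ |
| Overstatement of the ceiling, over all $\alpha$ | $\sim1/\sqrt{er}$ as $r\to\infty$ | exactly $1/M(r)$ |

Each entry is both a guarantee and a matching family of examples. Limiting the examples to $k$ analysts changes the worst case by at most $1/k$.

Section 2 reviews earlier work and Section 3 defines the tests. Sections 4 and 5 treat confidence and conformal sets. Two technical arguments are in the appendices.

## 2 Related Literature

### Subset conditions

The conditions of Erol and Vohra [2026] descend from Gale [1957] and Strassen [1965]. That event-by-event information can fail to determine a set of distributions is familiar from Walley [1991]. A close analogue concerns agents' posteriors about a binary state. Subset inequalities characterize the feasible joint distributions for two agents [Dawid et al., 1995], and Arieli et al. [2021] show by example that tests built from indicators do not suffice for three. Our contribution is to determine the size of the corresponding failure for coverage guarantees.

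### Merging uncertainty sets

Gasparin and Ramdas [2024] study merging by vote. Keeping the states named by more than a fraction $\tau$ of the analysts gives coverage $1-\alpha/(1-\tau)$. Together with Strassen's theorem, this bounds the miscoverage needed after the conformal subset test by $2\sqrt\alpha$. The same reasoning underlies the comparison of the Prokhorov and Wasserstein metrics [Gibbs and Su, 2002]. Theorem 5.1 replaces this estimate by the exact value, for every level and every number of cells.

### Robust pricing

The constant $1/e$ and the function $\alpha\ln(e/\alpha)$ are known from pricing against an equal-revenue distribution [Bergemann and Schlag, 2008; Condorelli and Szentes, 2020]. Section 5 reduces the conformal question to a problem with $r$ prices and a random seller's cost. With one price and zero cost, our saddle point is that of Bergemann and Schlag. Appendix B uses the rising-sun decomposition of Riesz [1932].

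## 3 Model of the Reports

The state set $S$ and feature set $F$ are finite, with known marginals $\pi$ and $p$ of full support. Analyst $j\in\{1,\dots,k\}$ reports a non-empty set $C_f^j\subseteq S$ at each $f$. For a joint distribution $x$ with feature marginal $p$, the miscoverage is

$$
\operatorname{err}(x)=\max_{j,f}\frac1{p_f}\sum_{i\notin C_f^j}x(i,f)
\qquad\text{or}\qquad
\operatorname{err}(x)=\max_j\sum_f\sum_{i\notin C_f^j}x(i,f),
$$

for confidence and conformal sets respectively.

Say that $x$ *matches* a partition $\mathcal P$ of $S$ if it has feature marginal $p$ and gives each cell its $\pi$-mass. Let $\alpha(\mathcal P)$ be the least miscoverage of such an $x$, and put

$$
\alpha_r=\max_{|\mathcal P|\le r+1}\alpha(\mathcal P),\qquad \alpha_*=\alpha(\text{the partition into singletons}).
$$

Then $\alpha_1\le\alpha_2\le\dots\le\alpha_*$, and $1-\alpha_*$ is the joint credibility ceiling. The reports *pass test $r$* at level $1-\alpha$ if $\alpha_r\le\alpha$. In that case, no one who sorts the states into $r+1$ categories and uses only the category frequencies can refute them.

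We study the frontier

$$
\sup\{\alpha_*:\alpha_r\le\alpha\},
$$

taken over all finite instances. It is written $\Phi_r(\alpha)$ for confidence sets and $\Psi_r(\alpha)$ for conformal sets.

We recall the single-analyst results. Given non-empty sets $D_f$, write $D(T)=\bigcup_{f\in T}D_f$. By Theorems 4.1, B.1 and 5.1 of Erol and Vohra [2026], conditional coverage at levels $1-\alpha_f$, or marginal coverage at level $1-\alpha'$, is rationalizable if and only if, respectively,

$$
\sum_{f\in T}(1-\alpha_f)p_f\le\pi(D(T)),\qquad\text{or}\qquad 1-\alpha'\le p(F\setminus T)+\pi(D(T)) \tag{1}
$$

for all $T\subseteq F$.

**Proposition 3.1 (Merging does not help).** *Suppose $\alpha_1\le\alpha$. Let $\{D_f\}$ carry a conditional or marginal guarantee that holds under every $x$ with feature marginal $p$ and $\operatorname{err}(x)\le\alpha$. Then that guarantee is rationalizable. In particular, $\alpha_1=\alpha_*$ when $k=1$.*

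*Proof.* Fix $T$, and take $x$ with $\operatorname{err}(x)\le\alpha$ that matches $\{D(T),S\setminus D(T)\}$. The guarantee holds under $x$, so (1) holds for the state marginal of $x$. That marginal agrees with $\pi$ on $D(T)$. ∎

Our examples are easier to describe through the fraction of analysts who omit each state. A *cost instance* replaces the reports by a function $c:S\times F\to[0,1]$ that vanishes at some state for each feature. Its miscoverage is $\max_f\mathbb E_x[c\mid f]$ in the confidence case and $\mathbb E_x[c]$ in the conformal case. The other definitions are unchanged.

**Lemma 3.2.** *For every cost instance, $r,k\ge1$ and $\varepsilon>0$, there is an instance with $k$ analysts whose values satisfy $\alpha_r'\le\alpha_r+\varepsilon$ and $\alpha_*'\ge\alpha_*-1/k$. In the conformal case one may take $\varepsilon=0$.*

Appendix A contains the proof. Both lower bounds below come from cost instances, which justifies the claim about $k$ analysts in the introduction.

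## 4 The Frontier for Confidence Sets

**Theorem 4.1.** *Let $0<\alpha<1$ and $r\ge1$.*

*(i) $\Phi_1(\alpha)=\alpha\ln(e/\alpha)$.*

*(ii) $\displaystyle \alpha\le\Phi_r(\alpha)-\alpha\ln\Big(1+\frac{1-\alpha}{r\alpha}\Big)\le3\alpha$.*

*(iii) $\displaystyle \sqrt r\,\big(\Phi_r(\alpha)-\alpha\big)\le(1-\alpha)\sqrt{2\ln\frac1{1-\alpha}}$, and the left side converges to the right side as $r\to\infty$.*

Note: By (i), the subset test overstates the ceiling by up to $1/e$. The right side of (iii) has maximum $e^{-1/2}$, attained at $1-\alpha=e^{-1/2}$. Hence $\sup_\alpha(\Phi_r(\alpha)-\alpha)$ is at most $1/\sqrt{er}$ and is asymptotic to it.

The theorem rests on an exact variational formula. An *$r$-staircase* is a function $g(z)=\sum_n a_n\mathbf 1[z>t_n]$ with between one and $r$ terms, where all $a_n,t_n>0$. For $\lambda>0$ and $\alpha\ge0$ define

$$
B=\int_0^\infty\frac{g(z)}{z^2}\,dz=\sum_n\frac{a_n}{t_n},\qquad
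\gamma_g(\lambda,\alpha)=\inf\big\{\mathbb E g(Z):\ \mathbb E(1-Z/\lambda)^+\le\alpha\big\},
$$

where $Z$ ranges over non-negative random variables. Let

$$
\beta_g(\alpha)=1-\frac1B\int_0^\infty\frac{\gamma_g(\lambda,\alpha)}{\lambda^2}\,d\lambda .
$$

The function $\gamma_g$ is non-decreasing in $\lambda$, convex in $\alpha$, and equal to $g(\lambda)$ at $\alpha=0$. So $\beta_g$ is concave with $\beta_g(0)=0$. For $\alpha<1$ we have $\alpha\le\beta_g(\alpha)<1$. The first inequality comes from letting $Z$ take the values $0$ and $\lambda$. The second holds because $\gamma_g>0$ for large $\lambda$.

**Proposition 4.2.** *For $0<\alpha<1$, $\Phi_r(\alpha)=\inf_g\beta_g(\alpha)$, the infimum being over $r$-staircases.*

*Proof.* For $y\in\mathbb R^S$, let $\Gamma_f^\alpha(y)$ be the minimum of $z\cdot y$ over distributions $z$ on $S$ whose miscoverage at $f$ is at most $\alpha$. Such distributions exist in every use below. By the separating hyperplane theorem, $\alpha(\mathcal P)\le\alpha$ if and only if

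$$
\sum_f p_f\Gamma_f^\alpha(y)\le\pi\cdot y \tag{2}
$$

for every $y$ that is constant on the cells of $\mathcal P$. Adding a constant to $y$ does not affect (2).

*Upper bound.* Suppose $\alpha_r\le\alpha$. Fix an $r$-staircase $g$, put $\beta=\beta_g(\alpha)$, and take any $y$ with $\min_i y_i=0$. For $t>0$, the vector $y^t_i=g(y_i/t)$ takes at most $r+1$ values, so it satisfies (2). Also $\int_0^\infty y^t\,dt=By$. We claim that, for every $f$,

$$
\int_0^\infty\Gamma_f^\alpha(y^t)\,dt\ge B\,\Gamma_f^\beta(y). \tag{3}
$$

Linear programming duality gives multipliers $\mu_j\ge0$, with sum $\mu$, such that

$$
\Gamma_f^\beta(y)=\lambda-\beta\mu,\qquad \lambda=\min_i\Big(y_i+\sum_{j:\,i\notin C_f^j}\mu_j\Big).
$$

Since $\min_i y_i=0$, we have $0\le\lambda\le\mu$. If $\lambda=0$, then (3) is trivial. Otherwise put $\alpha'=\alpha\mu/\lambda\ge\alpha$. Any $z$ with miscoverage at most $\alpha$ at $f$ satisfies $\sum_i z_i(\lambda-y_i)^+\le\alpha\mu$. Hence $\Gamma_f^\alpha(y^t)\ge\gamma_g(\lambda/t,\alpha')$, and the left side of (3) is at least $\lambda B(1-\beta_g(\alpha'))$. Concavity gives $\beta_g(\alpha')\le\beta\mu/\lambda$, which proves (3).

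Integrating (2) for $y^t$ over $t$ now gives (2) for $y$, with $\beta$ in place of $\alpha$. Thus $\alpha_*\le\beta$.

*Lower bound.* Now let $\beta=\inf_g\beta_g(\alpha)$, and let $X$ satisfy $\Pr(X>t)=1/t$ for $t\ge1$. Take

$$
S=F=\{1,\dots,L\},\qquad c(i,f)=(1-i/f)^+ .
$$

Let $p$ be the law of $\min(\lfloor X\rfloor,L)$. Let $\pi$ put weight $1-\beta$ on the law of $\min(\lceil X\rceil,L)$ and weight $\beta$ on state $1$.

Every joint distribution with feature marginal $p$ satisfies $\mathbb E_x[i\mid f]\ge(1-\operatorname{err}(x))f$. Therefore

$$
\alpha_*\ge1-\frac{\mathbb E_\pi[i]}{\mathbb E_p[f]}=1-\frac{(1-\beta)\ln L+O(1)}{\ln L+O(1)}\longrightarrow\beta\qquad(L\to\infty).
$$

To see that $\alpha_r\le\alpha$, let $y$ take at most $r+1$ values, and replace $y_i$ by $\min_{i'\ge i}y_{i'}$. This creates no new values and does not raise $\pi\cdot y$. It leaves $\Gamma_f^\alpha(y)$ unchanged, because higher states have lower cost. So we may assume that $y$ is non-decreasing and non-constant, with $y_1=0$.

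Then $g(z)=y_{\min(\lceil z\rceil,L)}$, with $g(0)=0$, is an $r$-staircase that vanishes on $[0,1]$. Rounding $Z$ up to a positive integer and capping it at $L$ shows that $\Gamma_f^\alpha(y)\le\gamma_g(f,\alpha)$. Consequently

$$
\sum_f p_f\Gamma_f^\alpha(y)\le\mathbb E\gamma_g(X,\alpha)\le(1-\beta_g(\alpha))B\le(1-\beta)\,\mathbb Eg(X)=\pi\cdot y,
$$

which is (2).

Lemma 3.2 gives $\Phi_r(\alpha+\varepsilon)\ge\inf_g\beta_g(\alpha)$ for every $\varepsilon>0$. The infimum is concave in $\alpha$, hence continuous on $(0,1)$, so $\varepsilon$ can be removed. ∎

Appendix B estimates the infimum and completes the proof of Theorem 4.1.

### 4.1 A Numerical Example with Two Analysts

Let $S=\{0,1,2,3,4\}$ and $\pi=(0.8,0.05,0.05,0.05,0.05)$. There are two equally likely features, with reports

$$
C^1_{f_1}=\{0,1\},\quad C^2_{f_1}=\{0,2,3\},\qquad C^1_{f_2}=\{0,2\},\quad C^2_{f_2}=\{0,1,3\}.
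$$

At either feature, both analysts omit state 4 and exactly one omits each of states 1, 2 and 3. Their average miscoverages therefore sum to $0.25$, so $\alpha_*\ge0.125$.

The reports nevertheless pass the subset test at 90%. Let $E$ be the cell that excludes state 0. Assign conditional mass as follows, putting the remainder on state 0.

- If $|E|\le2$, put $\pi(E)\le0.1$ on $E$ at both features.
- If $|E|=3$, then at some feature two states of $E\cap\{1,2,3\}$ are omitted by different analysts. Put $0.1$ on each of them there, and $0.1$ on one of them at the other feature.
- If $|E|=4$, put $0.1$ on each of states 1 and 2 at both features.

Each event has a coherent explanation, but no explanation serves for all events.

## 5 The Frontier for Conformal Sets

Let $W_n$ be the sum of $n$ independent uniform variables on $[0,1]$, with $W_0=0$. The expected number of draws needed to exceed $t$ is $M(t)=\sum_{n\ge0}\Pr(W_n\le t)$. Define

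$$
R_r(\ell)=\begin{cases}\sum_{n\ge0}\ell^n\Pr(W_n\le r),&0\le\ell\le1,\\[2pt] M(\ell r),&\ell\ge1.\end{cases}
$$

**Theorem 5.1.** *For all $0<\alpha<1$ and $r\ge1$,*

$$
\Psi_r(\alpha)=\min_{\ell\ge0}\Big\{\ell\alpha+\frac1{R_r(\ell)}\Big\}.
$$

*Moreover, $\sup_\alpha\big(\Psi_r(\alpha)-\alpha\big)=1/M(r)$.*

We first reduce the problem to one dimension. For a finite set of thresholds $Q\subset(0,1]$, let $\lfloor u\rfloor_Q$ be the largest element of $Q\cup\{0\}$ not exceeding $u$. For random variables $U,V$ in $[0,1]$, put

$$
J(Q)=\mathbb E\big(\lfloor U\rfloor_Q-V\big)^+ .
$$

**Lemma 5.2.** *For $0\le\alpha\le1$, $\Psi_r(\alpha)$ is the supremum of $\mathbb E(U-V)$ over pairs such that $J(Q)\le\alpha$ whenever $|Q|\le r$.*

*Proof.* Take an instance with $\alpha_r\le\alpha$. By the minimax theorem, some weighted average $c$ of the indicators $\mathbf 1[i\notin C_f^j]$ has $\alpha_*=\min_x\mathbb E_x[c]$, the minimum being over couplings of $\pi$ and $p$. Transportation duality gives

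$$
\alpha_*=\pi\cdot u-p\cdot v,\qquad u_i-v_f\le c(i,f).
$$

Shift both vectors so that $\min_f v_f=0$. Raise $u_i$ to $\min_f(v_f+c(i,f))$, and then lower $v_f$ to $\min(v_f,1)$. Feasibility and optimality are preserved, and all entries now lie in $[0,1]$.

Let $(U,V)$ be the comonotone coupling of the law of $u$ under $\pi$ and the law of $v$ under $p$. Then $\mathbb E(U-V)=\alpha_*$. Given $Q$ with $|Q|\le r$, take $x$ with $\operatorname{err}(x)\le\alpha$ that matches the level sets of $\lfloor u_i\rfloor_Q$. Then

$$
\alpha\ge\mathbb E_x\big(\lfloor u_i\rfloor_Q-v_f\big)^+\ge\int_0^1\big(\Pr(\lfloor U\rfloor_Q>t)-\Pr(V>t)\big)^+dt=J(Q),
$$

where the last equality uses comonotonicity.

Conversely, take a feasible pair. Round $U$ down and $V$ up to a fine grid, and mix in a small atom at $(0,0)$. This preserves feasibility and changes $\mathbb E(U-V)$ arbitrarily little. Let $\pi$ and $p$ be the laws of $U$ and $V$, with cost $c(u,v)=(u-v)^+$. Every coupling costs at least $\mathbb E(U-V)$.

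Given a partition with at most $r+1$ cells, let $Q$ consist of the positive cell minima. One cell contains $0$, so $|Q|\le r$. Replace $U$ by the minimum of its cell. The resulting joint distribution matches the partition and costs at most $J(Q)\le\alpha$. Now apply Lemma 3.2. ∎

*Proof of Theorem 5.1.* Fix $\ell>0$, and put $w=\min(1,1/\ell)$ and $\theta=1/R_r(\ell)$. For $t\le r$ define

$$
s(t)=\theta\sum_{n\ge0}(\ell w)^n\Pr(wW_n\le t).
$$

This function vanishes for $t<0$. On $[0,r]$ it increases strictly and continuously from $\theta$ to $1$. Conditioning on the first draw gives

$$
s(t)=\theta+\ell\int_{t-w}^t s(\sigma)\,d\sigma\qquad(0\le t\le r). \tag{4}
$$

*Part 1: a line above the frontier.* For $\xi$ uniform on $(0,1)$, let

$$
Q_\xi=\{s(\xi),s(\xi+1),\dots,s(\xi+r-1)\}.
$$

If $u=s(t)$ with $t\in[0,r]$, then $\lfloor u\rfloor_{Q_\xi}=s(\sigma)$ with $\sigma$ uniform on $(t-1,t]$. For $v\ge0$, (4) gives

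$$
\ell\,\mathbb E_\xi\big(\lfloor u\rfloor_{Q_\xi}-v\big)^+\ge\ell\int_{t-w}^t(s(\sigma)-v)\,d\sigma=u-\theta-\ell wv\ge u-v-\theta. \tag{5}
$$

The inequality between the two ends is trivial when $u<\theta$. By Lemma 5.2, $\Psi_r(\alpha)\le\ell\alpha+\theta$ for all $\alpha\in[0,1]$.

*Part 2: the line touches the frontier.* Let $\rho$ and $r-\tau$ be independent, each with distribution function $s$ on $[0,r]$. Set

$$
U=s(\tau),\qquad V=\begin{cases}0,&\ell\le1,\\ s(\tau-w),&\ell>1.\end{cases}
$$

Both inequalities in (5) are equalities at every realization. Hence

$$
\mathbb E(U-V)=\theta+\ell\,\mathbb E_\xi J(Q_\xi).
$$

It suffices to show that every $Q_\xi$ maximizes $J$ among sets of at most $r$ thresholds.

Since $U\ge\theta$, raising a threshold below $\theta$ to $\theta$ does not lower $J$. So write $Q=\{s(\sigma_1),\dots,s(\sigma_r)\}$ with $\sigma_n\in[0,r]$. Let $E$ be the event that $\rho\le\sigma_n\le\tau$ for some $n$. Conditioning on $\tau$ shows that

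$$
J(Q)=\begin{cases}\Pr(E),&\ell\le1,\\ \Pr(E\text{ and }\tau-\rho<w),&\ell>1.\end{cases}
$$

Put $b(t)=s(t)-s(t-w)$. By (4), $\rho$ has an atom $\theta$ at $0$ and density $\ell b(t)$, while $\tau$ has an atom at $r$ and density $\ell b(r-t)$. Fix $\sigma\in[0,r]$. Within the event $\rho\le\tau<\rho+w$, subtract the probability that $\tau<\sigma$ from the probability that $\rho\le\sigma$:

$$
\Pr(\rho\le\sigma\le\tau<\rho+w)=\theta b(r)+\int_0^\sigma\ell b(t)\,b(r-t)\,dt-\int_0^\sigma b(t)\,\ell b(r-t)\,dt=\theta b(r).
$$

This does not depend on $\sigma$. The union bound gives

$$
J(Q)\le r\theta b(r)+\mathbf 1[\ell\le1]\Pr(\tau-\rho\ge1).
$$

Equality holds for $Q_\xi$. Indeed, an interval shorter than $w$ contains at most one of $\xi,\dots,\xi+r-1$, and a closed subinterval of $[0,r]$ of length at least one contains at least one of them.

*Part 3: the envelope.* We have shown that

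$$
\max_{\alpha\in[0,1]}\big(\Psi_r(\alpha)-\ell\alpha\big)=1/R_r(\ell) \tag{6}
$$

for $\ell>0$. This also holds for $\ell=0$, since $\Psi_r(1)=1$. Mixing pairs in Lemma 5.2 shows that $\Psi_r$ is concave, and it is non-decreasing. So it has a supergradient $\ell\ge0$ at each $\alpha\in(0,1)$, and (6) gives the formula. The last assertion is (6) at $\ell=1$. ∎

**Corollary 5.3.** *The worst-case overstatement of the conformal ceiling by test $r$ lies between $1/(2r+2)$ and $1/(2r)$. It equals $1/e$ for $r=1$ and $1/(e^2-e)$ for $r=2$. For fixed $r$, $\Psi_r(\alpha)=\sqrt{2\alpha/r}+O(\alpha)$ as $\alpha\to0$.*

*Proof.* Wald's identity gives $2t\le M(t)\le2t+2$. Solving $M'(t)=M(t)-M(t-1)$, with $M(0)=1$ and $M=0$ on negative arguments, gives $M(1)=e$ and $M(2)=e^2-e$.

For small $\alpha$, the choice $\ell=1/\sqrt{2r\alpha}$ gives $\Psi_r(\alpha)\le\sqrt{2\alpha/r}$. In the other direction, every $\ell\le1$ gives at least $1/M(r)$, and every $\ell\ge1$ gives at least $\ell\alpha+1/(2r\ell+2)\ge\sqrt{2\alpha/r}-\alpha/r$. ∎

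**Comparison with confidence sets.** For a fixed test and small $\alpha$, conformal reports can hide much more incoherence than confidence reports: order $\sqrt\alpha$ against $\alpha\ln(1/\alpha)$. To see why, let $U$ be uniform on $\{1/n,2/n,\dots,1\}$ and let $V=U-1/n$. The total discrepancy is $1/n$, but it is spread over $n$ steps, and a threshold detects only one of them.

For a fixed level and large $r$ the ranking reverses, with gaps of at most $1/(2r)$ against order $r^{-1/2}$. A conformal guarantee has one multiplier per analyst. Conditional guarantees have separate multipliers at each feature. The example in Proposition 4.2 spreads these over arbitrarily many scales, and a test with few cells cannot examine many scales finely.

## 6 Conclusion

Subset conditions characterize the coherence of one report and can fail for two. With arbitrarily many reports they still certify a positive level of credibility, which we have identified exactly for both kinds of guarantee. Neither valid merging nor any fixed number of categories recovers the true ceiling in general.

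Two questions remain. For a fixed number $k$ of analysts, we locate the frontiers only to within $1/k$. For confidence sets and $r\ge2$, Proposition 4.2 is exact, but we have bounds and asymptotics for its value rather than a closed form.

## References

- I. Arieli, Y. Babichenko, F. Sandomirskiy, and O. Tamuz. Feasible joint posterior beliefs. *Journal of Political Economy*, 129(9), 2021. arXiv:2002.11362.
- D. Bergemann and K. H. Schlag. Pricing without priors. *Journal of the European Economic Association*, 6(2–3), 2008.
- D. Condorelli and B. Szentes. Information design in the holdup problem. *Journal of Political Economy*, 128(2), 2020.
- A. P. Dawid, M. H. DeGroot, and J. Mortera. Coherent combination of experts' opinions. *Test*, 4, 1995.
- S. Erol and R. Vohra. Coverage guarantees as ambiguity sets: Coherent decision making under statistical uncertainty. Working paper, August 2026.
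- D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics*, 7, 1957.
- M. Gasparin and A. Ramdas. Merging uncertainty sets via majority vote. arXiv:2401.09379, 2024.
- A. L. Gibbs and F. E. Su. On choosing and bounding probability metrics. *International Statistical Review*, 70(3), 2002.
- F. Riesz. Sur un théorème de maximum de MM. Hardy et Littlewood. *Journal of the London Mathematical Society*, 7, 1932.
- V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36(2), 1965.
- P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, 1991.

## A Proof of Lemma 3.2

Round $c$ down to a multiple of $1/k$. This does not raise $\alpha_r$, and it lowers $\alpha_*$ by at most $1/k$. From now on $c$ is the rounded cost.

In both constructions, states and features are split into copies. Exactly $kc(i,f)$ analysts omit each copy of $i$ at each copy of $f$. Averaging over analysts and merging copies therefore shows that $\alpha_*'$ is at least the value $\alpha_*$ of the rounded instance. The reported sets are non-empty because each feature has a state of zero cost.

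*Conformal sets.* Split $f$ into $k$ equally likely copies $(f,h)$, $h=0,\dots,k-1$. Analyst $j$ omits $i$ at $(f,h)$ when $(j+h)\bmod k<kc(i,f)$. Splitting any $x$ equally among the copies gives every analyst miscoverage $\mathbb E_x[c]$. Hence $\alpha_r'\le\alpha_r$.

*Confidence sets.* Write $a=\alpha_r$ and assume $\varepsilon<1$. Split each state into $N$ equally likely copies $(i,\omega)$, and call the new marginal $\pi'$. Choose $N$ so that

$$
\delta:=\frac{k}{N\varepsilon^2}\le\frac\varepsilon2\min_i\pi_i .
$$

A *coloring* $\chi$ assigns an element of $\{0,\dots,k-1\}$ to each new state. At $(f,\chi)$, analyst $j$ omits $(i,\omega)$ when $(j+\chi(i,\omega))\bmod k<kc(i,f)$.

Call a distribution $z$ on the new states *diffuse for $f$* if its atoms are at most $1/N$ and its mean cost at $f$ is at most $a$. Say that $\chi$ *suits* $z$ if each analyst omits $z$-mass at most $a+\varepsilon$ at $(f,\chi)$. For diffuse $z$ and uniformly random $\chi$, each omitted mass has mean at most $a$ and variance at most $1/N$. By Chebyshev's inequality, all but a fraction $\delta$ of the colorings suit $z$.

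Let $z_f^0$ be uniform on the copies of a state with zero cost at $f$. No analyst omits these copies, whatever the coloring. The new features are all pairs $(f,\chi)$, with $p_f$ shared equally among the colorings.

Take a partition of the new states into at most $r+1$ cells. Choose one copy of each old state uniformly at random, and assign the old state to the cell of that copy. This gives a random partition of $S$. For each realization, fix a matching $x$ with miscoverage at most $a$. Define $z_f$ by the following experiment:

1. Choose the copies.
2. Draw $i$ from the corresponding $x(\cdot\mid f)$.
3. Draw uniformly among the copies of $i$ that lie in its assigned cell.

A cell containing $n$ copies of $i$ is assigned to $i$ with probability $n/N$. So the atoms of $z_f$ are at most $1/N$, and $z_f$ is diffuse for $f$. For the same reason, $\sum_f p_fz_f(E)=\pi'(E)$ for every cell $E$.

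At $(f,\chi)$, assign the conditional masses $(1-\varepsilon)z_f$ if $\chi$ suits $z_f$, and $z_f^0$ otherwise. A cell $E$ receives total mass at most

$$
(1-\varepsilon)\pi'(E)+\delta|E|/N\le\pi'(E).
$$

Use the unassigned feature mass to fill the cells exactly. The result matches the partition and has miscoverage at most $a+2\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/2$ finishes the proof. ∎

## B Proof of Theorem 4.1

Fix $\alpha\in(0,1)$ and define

$$
H(\eta)=\int_0^\eta\frac{\min\{\alpha,(1-\alpha)s\}}{(1+s)^2}\,ds .
$$

Direct integration gives $H(\infty)=(1-\alpha)\ln\frac1{1-\alpha}\le\alpha$.

Let $g$ be an $r$-staircase and let $\nu>0$. On $[0,\infty)$, the function $g(z)-\nu z$ exceeds its running minimum on at most $r$ disjoint open intervals. Each has the form $(t,t(1+\eta))$ with $t$ a jump point. Call these intervals *excursions*, and write $\eta_n(\nu)$ for their relative lengths $\eta$.

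**Lemma B.1.** *For every $\nu>0$, $\sum_n\eta_n(\nu)\ge B/\nu$. Moreover,*

$$
\beta_g(\alpha)-\alpha=\frac1B\int_0^\infty\sum_nH(\eta_n(\nu))\,d\nu. \tag{7}
$$

*Proof.* The function takes the same value at the two ends of an excursion. So the jumps in $[t,t(1+\eta))$ sum to $\nu t\eta$, and $\eta$ is at least the sum of $a_n/(\nu t_n)$ over those jumps. Every jump lies in one such interval. This proves the first claim.

For the second, fix $\lambda$ and put $h(d)=g(\lambda)-g((\lambda-d)^+)$ for $d\ge0$. Its least concave majorant $\hat h$ is piecewise linear and rises from $0$ to $g(\lambda)$. The definition of $\gamma_g$ gives $g(\lambda)-\gamma_g(\lambda,\alpha)=\hat h(\alpha\lambda)$.

Let $D_\nu(\lambda)$ be the smallest maximizer of $h(d)-\nu d$. It is the length of the interval on which $\hat h'>\nu$. Therefore

$$
\hat h(\alpha\lambda)=\int_0^\infty\min\{\alpha\lambda,D_\nu(\lambda)\}\,d\nu,\qquad g(\lambda)=\int_0^\infty D_\nu(\lambda)\,d\nu,
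$$

and so

$$
B(\beta_g(\alpha)-\alpha)=\int_0^\infty\!\!\int_0^\infty\frac{\min\{\alpha\lambda,D_\nu(\lambda)\}-\alpha D_\nu(\lambda)}{\lambda^2}\,d\lambda\,d\nu .
$$

Now $\lambda-D_\nu(\lambda)$ is the last minimizer of $g(z)-\nu z$ on $[0,\lambda]$. Thus $D_\nu(\lambda)=\lambda-t$ on an excursion starting at $t$, and it is zero outside the excursions. The substitution $\lambda=t(1+s)$ shows that an excursion contributes $H(\eta)$ to the inner integral. ∎

By Proposition 4.2, it remains to bound (7).

*Upper bounds.* Fix $\eta>0$ and take $t_n=(1+\eta)^{n-1}$ and $a_n=\eta t_n$ for $n=1,\dots,r$. Then $B=r\eta$. For $\nu<1$ there is one excursion. For $\nu>1$ there are $r$, each of relative length $\eta/\nu$. Hence

$$
\Phi_r(\alpha)-\alpha\le\frac{H(\infty)}{r\eta}+\int_0^\eta\frac{H(s)}{s^2}\,ds .
$$

Taking $\eta=1/r$ and using $H(s)/s^2\le\min\{1-\alpha,\alpha/s\}$ bounds the right side by $2\alpha+\alpha\ln(1+\frac{1-\alpha}{r\alpha})$. This is the upper bound in (ii).

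Using instead $H(s)/s^2\le(1-\alpha)/2$ and optimizing over $\eta$ gives $\sqrt{2(1-\alpha)H(\infty)/r}$. This is the inequality in (iii).

*The lower bound in (ii), and part (i).* Fix any $r$-staircase and any $\nu$. Put $t(s)=\sum_n\min\{\eta_n(\nu),s\}$. For $s\le\max_n\eta_n(\nu)$ we have $s\le t(s)\le rs$, and $t'(s)$ counts the $\eta_n(\nu)$ exceeding $s$. Changing variables and using Lemma B.1,

$$
\sum_nH(\eta_n(\nu))\ge\int_0^{B/\nu}\frac{\min\{\alpha,(1-\alpha)t/r\}}{(1+t)^2}\,dt .
$$

Integrating over $\nu$ gives

$$
\beta_g(\alpha)-\alpha\ge\int_0^\infty\frac{\min\{\alpha,(1-\alpha)t/r\}}{t(1+t)^2}\,dt=\alpha\ln\Big(1+\frac{1-\alpha}{r\alpha}\Big).
$$

When $r=1$, the single excursion has relative length exactly $B/\nu$, so equality holds throughout. This proves (i).

*The limit in (iii).* Let $G_r(b)$ be the infimum of $\sum_{n=1}^rH(\eta_n)$ over non-negative numbers with sum at least $b$. Lemma B.1 and a rescaling of $\nu$ give

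$$
\sqrt r\,(\Phi_r(\alpha)-\alpha)\ge\int_0^\infty G_r(\sqrt r/\nu)\,d\nu .
$$

Fix $\nu$, a small $\delta\in(0,\alpha/(1-\alpha))$ and a large $K$. Consider numbers with $\sum_n\eta_n\ge\sqrt r/\nu$ and $\sum_nH(\eta_n)<H(K)$. All of them are below $K$, and at most $H(K)/H(\delta)$ of them exceed $\delta$. The others therefore sum to at least $\sqrt r/\nu-KH(K)/H(\delta)$, and each satisfies

$$
H(\eta_n)\ge\frac{(1-\alpha)\eta_n^2}{2(1+\delta)^2}.
$$

Apply the Cauchy–Schwarz inequality. Then let $r\to\infty$, followed by $\delta\to0$ and $K\to\infty$:

$$
\liminf_{r\to\infty}G_r(\sqrt r/\nu)\ge\min\Big\{H(\infty),\frac{1-\alpha}{2\nu^2}\Big\}.
$$

The integral of the right side over $\nu$ is $\sqrt{2(1-\alpha)H(\infty)}$. By Fatou's lemma, the upper bound in (iii) is attained in the limit. ∎
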